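# A Short Consistency Proof for Conditional Extreme Treatment Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Aloui et al. (2026) asserts that a likelihood estimator of the conditional extreme treatment effect is consistent. We give a short consistency argument based on one randomly chosen unit. This unit is asymptotically independent of the estimator, and Fatou's lemma then finishes the proof. No uniform law of large numbers or argmax theorem is used.

The original statement needs care, because no generalized extreme value (GEV) density satisfies its Lipschitz hypothesis. As printed, it is vacuously true. Our argument proves two versions that are not vacuous. One keeps all six original assumptions and allows a general density, under an integrability condition left implicit in the original proof. The other keeps the GEV density and uses conditions that can be met. Counterexamples show that some added condition is necessary in both.

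## 1 Introduction

A treatment that helps on average can still make severe outcomes more frequent. Aloui et al. (2026) measure this risk by the *conditional extreme treatment effect* (CETE), the difference between the tail indices of the two potential outcomes at a given covariate value. Their estimator clusters similar units, takes the largest outcome in each cluster, and fits a GEV model to these maxima. Their main result (Theorems C.11 and C.12) is its consistency. The proof couples the cluster maxima with ideal maxima, compares two empirical objectives uniformly, and invokes a uniform law of large numbers and an argmax theorem.

**Motivating Example.** Suppose that the true tail index is positive. A GEV model with the same location and scale and a slightly larger index has a smaller support, so its expected log-likelihood is $-\infty$. This rules out the usual uniform law of large numbers. Yet such a model only fits badly, which does the estimator no harm. A proof should need to control only how much a wrong parameter can *gain* over the true one.

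Our proof does exactly this. Choose a unit at random. Because the estimator maximizes the likelihood, its expected gain on that unit is nonnegative. In the limit the unit is independent of the estimator, and on an independent unit every wrong parameter has negative expected gain. Hence the estimator converges to the true parameter.

Three difficulties arise in the original formulation. First, its Lipschitz assumption is incompatible with the GEV density. Second, its proof applies a law of large numbers to finite maxima, whereas its integrability assumption concerns their limit. Third, units in one cluster share a maximum, so the terms of the objective are dependent. Our argument handles the dependence directly. Section 3 states the corrections that the first two points require.

**Related Work.** We know of no proof of the CETE theorem other than the original one, from which we keep the quantile coupling. The classical approach to consistency is due to Wald (1949); see van der Vaart (1998, Chapter 5). The idea that one-sided control suffices also goes back to Wald. Dombry (2015) adapts his method to block maxima, and Vidagbandji et al. (2026) extend it to locally weighted likelihoods. The closest general result is that of Bücher, Segers and Staud (2025), who treat rowwise independent arrays under uniform integrability by a Wald-type argmax theorem.

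Studying the dependence between an estimator and one training point is an idea from learning theory (Bu, Zou and Veeravalli, 2019). Passing to a joint weak limit and applying Fatou's lemma is standard in the theory of Young measures (Balder, 2001). We combine elementary forms of these two ideas and invoke no result from the papers above.

## 2 Background

### 2.1 Causal inference

Let $X\in\mathcal X\subset\mathbb R^d$ be the covariates, $T\in\{0,1\}$ the treatment, and $Y_0,Y_1$ the potential outcomes. If $\xi_t(x)$ is the tail index of $Y_t$ given $X=x$, the CETE is
$$\tau_{ext}(x)=\xi_1(x)-\xi_0(x).$$

We use the causal setting of Aloui et al. Their consistency and tail unconfoundedness assumptions say that the observed outcomes in arm $t$ have conditional tail index $\xi_t(x)$. Overlap gives the covariate law in each arm the same null sets as $P_X$. We therefore work within one arm, take expectations under its law, and usually omit $t$.

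### 2.2 Extreme value theory

Let $W$ be a unit Fréchet variable independent of $X$, so that $P(W\le w)=e^{-1/w}$ for $w>0$. The maximum of $m$ independent copies of $W$ has the law of $mW$.

Put $z_\xi(w)=(w^\xi-1)/\xi$, read as $\log w$ when $\xi=0$. Then $z_\xi(W)$ has the standard GEV law $G_\xi$. Its density $g_\xi$ vanishes outside $\{z:1+\xi z>0\}$ and satisfies
$$g_\xi(z_\xi(w))=w^{-1-\xi}e^{-1/w}.\tag{1}$$

Let $F(\cdot\mid x)$ be the conditional distribution function of the outcome, and set
$$V(s\mid x)=F^{-1}(e^{-1/s}\mid x).$$
Then $V(mW\mid x)$ is distributed as the maximum of $m$ independent outcomes at $x$. We assume that $F(\cdot\mid x)$ is in the domain of attraction of $G_{\xi(x)}$, with norming constants $a_m(x)>0$ and $b_m(x)$. In terms of quantiles, this means that for every $w>0$,
$$z^m(x,w):=\frac{V(mw\mid x)-b_m(x)}{a_m(x)}\longrightarrow z(x,w):=z_{\xi(x)}(w).\tag{2}$$

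## 3 Theoretical Framework

We first define the estimator and recall its assumptions, and then state the results. The proofs are in the appendices.

### 3.1 Problem setup

An arm consists of $N=mK$ i.i.d. pairs $(X_j,Y_j)$. The $\varepsilon$-max-sampler uses the covariates alone to divide the units into $K$ clusters of size $m$. Let $C_j$ be the cluster of unit $j$, and let $M_j=\max_{i\in C_j}Y_i$.

Let $\xi(x;\theta)$, $\theta\in\Theta$, be a model for the tail index. Let $p(\theta,x,z)$ be a jointly measurable working density in $z$. The *GEV choice* is $p(\theta,x,z)=g_{\xi(x;\theta)}(z)$. Location and scale are known, so the likelihood of a maximum $y$ is
$$\ell_m(\theta\mid x,y)=\frac1{a_m(x)}\,p\Big(\theta,x,\frac{y-b_m(x)}{a_m(x)}\Big).$$
The estimator is any measurable maximizer
$$\hat\theta\in\arg\max_{\theta\in\Theta}\sum_{j=1}^N\log\ell_m(\theta\mid X_j,M_j),$$
and $\hat\tau_{ext}(x)=\xi_1(x;\hat\theta_1)-\xi_0(x;\hat\theta_0)$.

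The following are Assumptions C.2–C.7 of Aloui et al. in our notation. Their independence requirement is part of the sampling model above. The continuity in Assumption 3.1 is a hypothesis of their Theorem C.12.

**Assumption 3.1 (Model).** $\Theta$ is a compact subset of a Euclidean space, and $\xi(x;\cdot)$ is continuous. Some interior point $\theta^\star$ satisfies $\xi(X;\theta^\star)=\xi(X)$ almost surely.

**Assumption 3.2 (Regularity).** For almost every $(x,y)$, the function $\ell_m(\cdot\mid x,y)$ is continuous. Moreover, $\mathbb E\sup_\theta|\log p(\theta,X,z(X,W))|<\infty$.

**Assumption 3.3 (Separation).** The function $Q(\theta)=\mathbb E\log p(\theta,X,z(X,W))$ has a unique, well-separated maximum at $\theta^\star$.

**Assumption 3.4 (Lipschitz quantiles).** $|V(s\mid x)-V(s\mid x')|\le L_F\|x-x'\|$ for all $s,x,x'$.

**Assumption 3.5 (Lipschitz log-likelihood).** There is a function $L$ with $\mathbb EL(X)<\infty$ such that, for all $m,\theta,x$ and all $y,y'\in\mathbb R$,
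$$|\log\ell_m(\theta\mid x,y)-\log\ell_m(\theta\mid x,y')|\le L(x)|y-y'|.$$

**Assumption 3.6 (Rates).** As $N\to\infty$, we have $K\to\infty$, $m\to\infty$ and $\varepsilon=\varepsilon(N)\to0$. The event $A_N$ that every cluster has covariate diameter at most $\varepsilon$ has probability tending to one.

### 3.2 Consistency of the CETE estimator

Define the gain of $\theta$ over $\theta^\star$ on an ideal maximum by
$$h_m(\theta,x,w)=\log\frac{p(\theta,x,z^m(x,w))}{p(\theta^\star,x,z^m(x,w))}.$$
Define $h$ in the same way, with $z$ in place of $z^m$.

**Theorem 3.7 (Consistency).** *Suppose that each arm satisfies Assumptions 3.1–3.6 and one of the following:*

*(a) $p$ is the GEV choice;*

*(b) $p$ is arbitrary, and the variables $\sup_\theta h_m(\theta,X,W)$, $m\ge1$, are uniformly integrable.*

*Then $\hat\theta_t\xrightarrow{p}\theta_t^\star$ for $t=0,1$, and $\hat\tau_{ext}(x)\xrightarrow{p}\tau_{ext}(x)$ for $P_X$-almost every $x$.*

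Case (a) is the theorem as printed by Aloui et al. It holds because its hypotheses contradict each other.

Case (b) captures what their argument is designed to prove. That argument never uses the GEV formula, and its law of large numbers treats the finite maximum as a draw from the limit law. When this is exact, $z^m=z$ and the condition in (b) follows from Assumption 3.2. Case (b) also covers maxima that are only approximately GEV.

The contradiction in (a) cannot be repaired just by dropping one of the two conflicting hypotheses.

**Proposition 3.8.** *Both $\hat\theta$ and $\xi(x;\hat\theta)$ can be inconsistent*

*(i) for the GEV choice, under all of Assumptions 3.1–3.6 except 3.5;*

*(ii) for a general density $p$, under all of Assumptions 3.1–3.6.*

### 3.3 The GEV likelihood

The argument for case (b) also applies to the GEV likelihood itself, including models whose log-likelihood takes the value $-\infty$.

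**Theorem 3.9.** *Let $p$ be the GEV choice, and let Assumptions 3.1 and 3.6 hold. Suppose that there are constants $C\ge1$ and $\kappa\ge0$ such that, for all $x,x',\theta,s$:*

*(i) $-1<\xi(x;\theta)\le C$, and $P(\xi(X;\theta)\ne\xi(X))>0$ if $\theta\ne\theta^\star$;*

*(ii) $\xi(x)\ge1/C$ and $0<V(2s\mid x)\le C\,V(s\mid x)$;*

*(iii) $|\log V(s\mid x)-\log V(s\mid x')|\le(C+\kappa|\log s|)\|x-x'\|$, and $\kappa\varepsilon\log m\to0$.*

*Take the usual norming constants $b_m(x)=V(m\mid x)$ and $a_m(x)=\xi(x)b_m(x)$. Then $\hat\theta\xrightarrow{p}\theta^\star$. If both arms satisfy these conditions, then $\hat\tau_{ext}(x)\xrightarrow{p}\tau_{ext}(x)$ for $P_X$-almost every $x$.*

For example, take Fréchet outcomes, $V(s\mid x)=s^{\xi(x)}$, where $\xi$ is Lipschitz and bounded away from $0$ and $\infty$. Conditions (ii) and (iii) hold whenever $\varepsilon\log m\to0$. In particular, the CETE may vary with $x$.

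## 4 Conclusions

Consistency of the CETE estimator follows from one variance bound and Fatou's lemma, applied to a randomly chosen unit. These replace the uniform law of large numbers, the auxiliary estimator and both applications of the argmax theorem in the original proof. They also account for dependence within clusters.

**Limitations.** The printed theorem holds only vacuously, and each of our other two versions uses a condition absent from its list. Proposition 3.8 shows that some such condition is unavoidable, but we do not claim that ours are the weakest. Theorem 3.9 covers heavy tails only. Like the original theorem, our results assume known location and scale and equal cluster sizes. They concern its objective with one term per unit, rather than the variant with one term per cluster in the algorithm of Aloui et al.

## References

A. Aloui, A. Hasan, Y. Ng, M. Pajic and V. Tarokh. Treatment effects in extreme regimes. *Transactions on Machine Learning Research*, 2026. arXiv:2306.11697.

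E. J. Balder. On ws-convergence of product measures. *Mathematics of Operations Research*, 26(3):494–518, 2001.

Y. Bu, S. Zou and V. V. Veeravalli. Tightening mutual information based bounds on generalization error. arXiv:1901.04609, 2019.

A. Bücher, J. Segers and T. Staud. Consistency of M-estimators for non-identically distributed data: the case of fixed-design distributional regression. arXiv:2511.11067, 2025.

C. Dombry. Existence and consistency of the maximum likelihood estimators for the extreme value index within the block maxima framework. *Bernoulli*, 21(1):420–436, 2015. arXiv:1301.5611.

A. W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.

L. M. Vidagbandji, A. Berred, C. Bertelle and L. Amanton. Existence and consistency of weighted maximum likelihood estimator for extreme quantile regression. arXiv:2610.07344, 2026.

A. Wald. Note on the consistency of the maximum likelihood estimate. *Annals of Mathematical Statistics*, 20:595–601, 1949.

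# Appendix

## A Proof of Theorem 3.7

**Case (a).** If $\xi\ne0$, then $\log g_\xi$ is finite on a half-line and equals $-\infty$ elsewhere. If $\xi=0$, then $\log g_0(z)=-z-e^{-z}$ has an unbounded derivative. So Assumption 3.5 fails for every shape, location and scale, and the implication holds vacuously. ∎

We now prove case (b). Write $\Rightarrow$ for convergence in distribution. We use Fatou's lemma in the following form. If $\Delta_N\Rightarrow\Delta$ in $[-\infty,\infty)$ and the positive parts $\Delta_N^+$ are uniformly integrable, then
$$\limsup_N\mathbb E\Delta_N\le\mathbb E\Delta.\tag{3}$$
Indeed, $\mathbb E\max(\Delta_N,-c)\to\mathbb E\max(\Delta,-c)$ for each $c$, and we let $c\to\infty$.

### Step 1: A random unit is asymptotically independent of the estimator

Realize the outcomes as $Y_i=V(S_i\mid X_i)$, with $S_i$ i.i.d. unit Fréchet and independent of the covariates. Put $W_j=m^{-1}\max_{i\in C_j}S_i$. Given the covariates, this assigns independent unit Fréchet variables to the $K$ clusters. Since $V(\cdot\mid x)$ is nondecreasing,
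$$\min_{i\in C_j}V(mW_j\mid X_i)\le M_j\le\max_{i\in C_j}V(mW_j\mid X_i).\tag{4}$$

Let $J$ be uniform on $\{1,\dots,N\}$ and independent of everything else. For every $N$, the pair $(X_J,W_J)$ has the law of $(X,W)$.

**Lemma A.1 (Random unit).** *Let $\hat\theta$ be any $\Theta$-valued statistic, and suppose that $\hat\theta\Rightarrow\vartheta$ along a subsequence. Let $f(\theta,x,w)$ be real-valued, measurable, and continuous in $\theta$ for almost every $(x,w)$. Then, along that subsequence,*
$$f(\hat\theta,X_J,W_J)\Rightarrow f(\vartheta,X,W),\qquad\text{with }\vartheta\text{ independent of }(X,W).$$

*Proof.* Regard $H_j=f(\cdot,X_j,W_j)$ and $H=f(\cdot,X,W)$ as random elements of the separable Banach space $C(\Theta)$. Let $\varphi:\Theta\to[-1,1]$ and $\psi:C(\Theta)\to[-1,1]$ be continuous, and put $\bar\psi=N^{-1}\sum_j\psi(H_j)$.

Given the covariates, $\bar\psi$ is an average of $K$ independent terms in $[-1,1]$. Its conditional mean is an average of $N$ i.i.d. terms in $[-1,1]$. Hence $\operatorname{Var}\bar\psi\le1/K+1/N$, and
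$$\mathbb E[\varphi(\hat\theta)\psi(H_J)]=\mathbb E[\varphi(\hat\theta)\bar\psi]\longrightarrow\mathbb E\varphi(\vartheta)\,\mathbb E\psi(H).$$

The pairs $(\hat\theta,H_J)$ are tight, because $\Theta$ is compact and $H_J$ has a fixed law. The display identifies each of their limit laws as the product of the laws of $\vartheta$ and $H$. The claim follows because evaluation, $(\theta,u)\mapsto u(\theta)$, is continuous. ∎

### Step 2: Consistency via Fatou's lemma

Redefine $\hat\theta=\theta^\star$ outside $A_N$, which does not affect convergence in probability. Put $\Delta_N=h_m(\hat\theta,X_J,W_J)$.

On $A_N$, (4) and Assumption 3.4 give $|M_j-V(mW_j\mid X_j)|\le L_F\varepsilon$. The objective is at least as large at $\hat\theta$ as at $\theta^\star$, so Assumption 3.5 yields
$$\frac1N\sum_jh_m(\hat\theta,X_j,W_j)\ge-\frac{2L_F\varepsilon}{N}\sum_jL(X_j).$$
This also holds outside $A_N$, where the left side is zero. Thus
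$$\mathbb E\Delta_N\ge-2L_F\,\varepsilon\,\mathbb EL(X)\longrightarrow0.\tag{5}$$

By Assumption 3.5 and (2), $\sup_\theta|h_m-h|\le2L(x)a_1(x)|z^m-z|\to0$ pointwise. A maximum is one of the draws that define it, so Assumption 3.2 makes each $h_m$ continuous in $\theta$ for almost every $(x,w)$. The uniform limit $h$ has the same property.

Since $\Theta$ is compact, every subsequence has a further subsequence along which $\hat\theta\Rightarrow\vartheta$ for some $\vartheta$. Along it, Lemma A.1 and Slutsky's lemma give $\Delta_N\Rightarrow h(\vartheta,X,W)$. The variables $\Delta_N^+$ are uniformly integrable by (b). From (5), (3) and independence,
$$0\le\mathbb E\,h(\vartheta,X,W)=\mathbb E\,Q(\vartheta)-Q(\theta^\star).$$
As $\theta^\star$ is the only maximizer of $Q$, we get $\vartheta=\theta^\star$ almost surely. Hence $\hat\theta\xrightarrow{p}\theta^\star$. Applying this in both arms and using Assumption 3.1 gives the claim for $\hat\tau_{ext}(x)$. ∎

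## B Proof of Theorem 3.9

We keep Step 1 and again set $\hat\theta=\theta^\star$ outside $A_N$. Below, $c$ denotes a finite constant that depends only on $C$ and may change from line to line. Define
$$\hat W_j=\Big(\frac{M_j}{b_m(X_j)}\Big)^{1/\xi(X_j)},\qquad r(\theta,x,w)=\frac{g_{\xi(x;\theta)}(z(x,w))}{g_{\xi(x)}(z(x,w))},$$
and put $\Delta_N=\log r(\hat\theta,X_J,\hat W_J)$. The standardized maximum $(M_j-b_m(X_j))/a_m(X_j)$ equals $z(X_j,\hat W_j)$. By optimality, the average of $\Delta_N$ over $J$ is therefore nonnegative.

By (1), $g_\xi(z)$ is bounded and jointly continuous on $(-1,C]\times\mathbb R$; it tends to zero at a finite endpoint of its support. So $r$ is continuous in $(\theta,w)$, and
$$\log r(\theta,x,w)\le c\,(1+|\log w|+1/w).\tag{6}$$
On $A_N$, (4) and condition (iii) give
$$\Big|\xi(X_j)\log\hat W_j-\log\frac{V(mW_j\mid X_j)}{V(m\mid X_j)}\Big|\le\eta_N(1+|\log W_j|),\tag{7}$$
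where $\eta_N=\varepsilon(C+\kappa+\kappa\log m)\to0$.

*Integrability.* Work on $A_N$, with $N$ so large that $C\eta_N\le1/2$. Monotonicity and repeated use of (ii) bound the absolute logarithm of the ratio in (7) by $c(1+|\log W_j|)$. Hence $|\log\hat W_j|\le c(1+|\log W_j|)$.

If $W_j\le1$, this gives $1/\hat W_j\le(e/W_j)^c$. If $W_j\ge1$, the ratio in (7) is at least one, so $1/\hat W_j\le(eW_j)^{1/2}$. By (6),
$$\Delta_N^+\le c\,(W_J^{-c}+W_J^{1/2}),$$
and this also holds outside $A_N$, where $\Delta_N=0$. The right side has a fixed law, with finite mean because $1/W$ is exponential. Thus $\Delta_N^+$ is uniformly integrable and $\mathbb E\Delta_N\ge0$.

*Limit.* By (2), $V(mw\mid x)/V(m\mid x)\to w^{\xi(x)}$. Since $(X_J,W_J)$ has a fixed law, (7) gives $\hat W_J/W_J\xrightarrow{p}1$. Continuity of $r$ and compactness of $\Theta$ then give
$$\sup_\theta|r(\theta,X_J,\hat W_J)-r(\theta,X_J,W_J)|\xrightarrow{p}0.$$
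Along any subsequence with $\hat\theta\Rightarrow\vartheta$, Lemma A.1 applied to $r$ yields $\Delta_N\Rightarrow\log r(\vartheta,X,W)$ in $[-\infty,\infty)$. By (3),
$$0\le\mathbb E\log r(\vartheta,X,W)=-\mathbb E\,\mathrm{KL}\big(G_{\xi(X)}\,\|\,G_{\xi(X;\vartheta)}\big).$$
Distinct shapes have positive Kullback–Leibler divergence, and $\vartheta$ is independent of $X$. So (i) forces $\vartheta=\theta^\star$ almost surely, and we conclude as in Step 2. ∎

## C Proof of Proposition 3.8

In both examples $X$ is uniform on $[0,1]$, and the clusters are consecutive blocks of the sorted covariates. By the Glivenko–Cantelli theorem, Assumption 3.6 holds whenever $K,m\to\infty$.

**(i) Dropping the Lipschitz assumption.** Take $V(s\mid x)=x-s^{-1/2}$, $b_m(x)=x-m^{-1/2}$ and $a_m=m^{-1/2}/2$. Then $\xi(x)=-1/2$ and $z^m=z$. Use the GEV choice with $\xi(x;\theta)=-(1-\theta^2)/2$ on $\Theta=[-1,1]$. Assumptions 3.1 and 3.4 hold, with $\theta^\star=0$.

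For Assumption 3.2, write $Z=2(1-W^{-1/2})$ and
$$\log g_\xi(Z)=-(1+\xi)u_\xi-e^{-u_\xi},\qquad u_\xi=\int_0^Z\frac{dv}{1+\xi v}.$$
The quantity $u_\xi$ is nonincreasing in $\xi$, so $Z\le u_\xi\le\log W$ for $\xi\in[-1/2,0]$. The variables $|Z|$, $|\log W|$ and $e^{-Z}$ are integrable, which gives the required envelope. Thus $Q$ is continuous. Its only maximizer is $0$, by positivity of the Kullback–Leibler divergence, so Assumption 3.3 holds.

Take $m=K^4$, and let $j$ be the unit with the smallest covariate. With probability tending to one, $C_j$ contains every unit with $X_i\le1/(2K)$. The number of units with $1/(4K)\le X_i\le1/(2K)$ and $S_i^{-1/2}\le1/(8K)$ is binomial, with mean asymptotic to $K^2/256$. Hence $M_j\ge1/(8K)$ with probability tending to one.

Since $X_j=O_p(1/N)$, the standardized maximum $\hat z_j=(M_j-b_m(X_j))/a_m$ tends to infinity in probability. The likelihood is positive at $\theta=1$, and therefore at $\hat\theta$. This requires $1+\xi(x;\hat\theta)\hat z_j>0$, so $\xi(x;\hat\theta)\xrightarrow{p}0\ne-1/2$.

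**(ii) Dropping the GEV form.** We adapt the lower-tail obstruction in Remark 1 of the arXiv version of Dombry (2015). Let $Y$ be independent of $X$, with a continuous distribution function satisfying
$$F(y)=e^{-1/y^2}\quad(y\ge1),\qquad F(y)=1/\log|y|\quad(y\le-e^3).$$
Then (2) holds with $\xi=1/2$, $b_m=\sqrt m$ and $a_m=\sqrt m/2$. Put $\mu=\mathbb E|z_{1/2}(W)|<\infty$, and take
$$p(\theta,x,z)=\frac{\theta}{2\mu}e^{-\theta|z|/\mu},\qquad\xi(x;\theta)=\frac\theta2,\qquad\Theta=[1/2,2].$$
Here $Q(\theta)=\log\theta-\theta-\log(2\mu)$. Assumptions 3.1–3.5 hold with $\theta^\star=1$, $L_F=0$ and $L=4/\mu$.

Take $K=2^{m^2}$. The cluster maxima are independent, and for $m\ge2$ each is at most $-K^2$ with probability $(2m^2\log2)^{-m}$. This probability times $K$ tends to infinity. So, with probability tending to one, some cluster maximum is at most $-K^2$.

On that event, the average $D$ of the absolute standardized maxima is at least $2K/\sqrt m$. Since $\hat\theta$ maximizes $\log\theta-\theta D/\mu$, we get $P(\hat\theta=1/2)\to1$. Hence $\xi(x;\hat\theta)\xrightarrow{p}1/4\ne1/2$. ∎
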